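# The Complexity of M-best MAP with Fixed Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding the $M$ best assignments in pairwise graphical models whose potentials come from a fixed finite family and whose graphs have no self-loops. For $M=1$ there are only two kinds of families: either the local LP relaxation is exact, or the problem is NP-hard. We show that, under standard assumptions, this classification fails beyond the best assignment.

We first treat models with one unweighted table on each edge and at least one table on each node. For every problem in NP, we give a family whose MAP problem is trivial and whose second-best problem is polynomial-time equivalent to the given problem. Unless P = NP, the second-best problem for these models therefore has no dichotomy, and its tractability is undecidable. We also give a polynomial-time second-best problem that has no polynomial-size LP formulation.

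We then allow arbitrary nonnegative weights and make $M$ part of the input. For every rational $\alpha\in(1,2]$ we give a family whose optimal dependence on $M$ is $\exp\Theta((\log M/\log\log M)^\alpha)$, assuming the Exponential Time Hypothesis.

---

The tractability of MAP inference with fixed finite potentials is completely explained by linear programming. Thapper and Živný [17] proved that, for every family of potentials, either the basic LP relaxation is exact on all instances or MAP is NP-hard. Their criterion is also decidable.

Applications often need the $M$ best assignments. Fromer and Globerson [9] brought this problem into the LP framework by introducing the assignment-excluding marginal polytope. They described it for trees, and asked when it has a compact description and for which problems their relaxation is exact. Behind these questions lies a more basic one: for which potentials is the $M$-best problem tractable, and do LPs account for all the tractable cases?

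If MAP remains tractable when variables are clamped, then Lawler's procedure [14] finds the $M$ best assignments efficiently; see [1] for a polyhedral version. Without clamping, the second best can be NP-hard even though the best is trivial, as in the minimum distance problem for codes [18]. For binary variables, dichotomies are known for closely related problems, such as enumeration by weight [6] and optimization over non-constant assignments [10]. On larger label sets, enumeration can be tractable although clamping is hard [5]. One might thus expect a dichotomy with some additional tractable classes.

We prove three results to the contrary. The first two concern *plain* models, which have one unweighted table per edge and at least one table per node. In these models, the second-best problem realizes every problem in NP (Theorem 1), and it can be easy without having a small LP (Theorem 2). The third allows arbitrary nonnegative weights and takes $M$ as part of the input. Under the Exponential Time Hypothesis (ETH), it gives a dense scale of complexities strictly between polynomial and NP-hard (Theorem 3). We also verify that the dichotomy does hold at $M=1$ for both kinds of model, so its failure is caused by excluding assignments.

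Encoding computations to rule out a dichotomy goes back to Feder and Vardi [8], and was done for infinite label sets by Bodirsky and Grohe [3]. Constraint problems on complete graphs were studied by Feder and Hell [7]. Jaffke et al. [12] proved a tight quasi-polynomial bound for another problem of finding a best nontrivial solution, the global label min-cut. In our setting the label set is finite and nothing is promised about the graph. The main difficulty is to make the potentials themselves dispose of unwanted inputs. We arrange that every such input has easily found assignments that outrank all the hard ones.

# 1 The M-best MAP problem for a fixed family

We minimize energies. A model on a graph $G=(V,E)$ with $n$ nodes, no self-loops and no parallel edges has energy
$$f(\boldsymbol x)=\sum_{ij\in E}\theta_{ij}(x_i,x_j)+\sum_{i\in V}\theta_i(x_i).$$

**Definition 1.** *A family consists of a finite label set $D$, a nonempty finite set of node tables $D\to\mathbb Q$, and a finite set of edge tables $D^2\to\mathbb Q$. Edge tables may be applied in either orientation.*

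- *In a **weighted** model, each $\theta_i$ and $\theta_{ij}$ is a nonnegative rational combination of tables.*
- *In a **plain** model, each $\theta_{ij}$ is a single table, and each $\theta_i$ is a sum of one or more tables, with repetitions allowed.*

The family is fixed. The input lists the tables and weights used, and $N$ denotes its length. Given $M\le |D|^n$, the $M$-best problem asks for $M$ distinct assignments of lowest energy, with ties broken arbitrarily. Polynomial time means polynomial in $N$ and $M$. Equivalence of problems refers to polynomial-time Turing reductions.

The *local LP* minimizes $\boldsymbol\mu\cdot\boldsymbol\theta$ over locally consistent node and edge marginals. As in [9], $\hat{\mathcal M}(G,\boldsymbol z)$ is the convex hull of the marginal vectors of all assignments other than $\boldsymbol z$.

The theorem of [17] allows weights and lets a term use the same variable twice. Its conclusion survives our restrictions.

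**Proposition 1.** *For every family, either the local LP gives the minimum energy of every weighted model, or computing the minimum energy is NP-hard already for plain models.*

The proof is in Appendix A. All the families below fall on the easy side for the simplest possible reason: one constant assignment minimizes every table. We then say that *MAP is trivial*.

# 2 The 2nd-best problem in plain models

Let $L$ be a language in NP. Fix a polynomial $p$ and a polynomial-time relation $R$ such that $u\in L$ iff $R(u,y)$ holds for some witness $y\in\{0,1\}^{p(|u|)}$.

**Theorem 1.** *There is a family with one node table and twelve edge tables for which MAP is trivial and the following hold on plain models.*

1. *Computing the second-best energy is equivalent to deciding $L$.*
2. *Finding a second-best assignment is equivalent to finding a witness for $R$ or reporting that none exists.*

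*The family can be computed from $p$ and a polynomially clocked machine for $R$.*

**Corollary 1.** *Suppose P ≠ NP. Then there is a family for which computing the second-best energy of plain models is neither polynomial nor NP-hard. Moreover, it is undecidable whether this problem is polynomial for a given family.*

*Proof.* For the first claim, take $L$ from Ladner's theorem [13]. For the second, given a Turing machine, let $L$ consist of the pairs $(\varphi,1^t)$ such that the formula $\varphi$ is satisfiable and the machine halts within $t$ steps. This language is NP-complete if the machine halts, and empty otherwise. ∎

We now develop the two tools behind Theorem 1. A *tournament* will mean a complete graph in which each edge has an orientation and a color from a fixed finite set.

**Definition 2.** *A puzzle has a finite set of labels, at least two of which are tokens, and a set of allowed ordered label pairs for each color. No pair $(t,t)$ with $t$ a token is allowed. A solution on a tournament is a labeling that uses every token and puts an allowed pair on every edge.*

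A solution thus uses each token exactly once.

Take a *main* puzzle and finitely many *test* puzzles, with disjoint label sets. Let $k$ be the largest number of tokens in a puzzle, and put $\eta=1/(4k)$. Let $D$ consist of all the puzzle labels and two new labels, $0$ and $*$. Assign rewards $r(\ell)$ as follows:

- the tokens of each test share a total of $1$ equally;
- the tokens of the main puzzle share $1-\eta$ equally;
- $r(*)=1-2\eta$, and all other labels have reward zero.

Put $\bar r=\sum_\ell r(\ell)$ and $\Delta=2\bar r+2$. A pair is *legal* for color $c$ if it is $(0,0)$, $(0,*)$ or $(*,0)$, or if some puzzle allows it for $c$. Writing $[\cdot]$ for an indicator, the family has the tables
$$\psi(\ell)=\Delta[\ell\ne0]-r(\ell),$$
$$\phi_c(\ell,\ell')=\Delta[\text{exactly one of }\ell,\ell'\text{ is }0]+\Delta[(\ell,\ell')\text{ is not legal for }c].$$

In a plain model, $\theta_i=w_i\psi$ for an integer $w_i\geq1$. The unique MAP assignment is $\boldsymbol 0$. A *flip* labels one node $*$ and all others $0$. Let $f_*$ be the least energy of a flip, and let $\delta=\min_i(\deg i+w_i)$. Then
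$$f_*\le\Delta\delta-1+2\eta,\tag{1}$$
with equality if all $w_i=1$. Call a connected component *critical* if it is complete, has $\delta\ge 2$ nodes, and has $w_i=1$ throughout.

**Lemma 1.** *Every $\boldsymbol x\neq\boldsymbol0$ with $f(\boldsymbol x)<f_*$ solves a puzzle on one critical component and is $0$ elsewhere. Any assignment of this form has energy $\Delta\delta-1$ if the puzzle is a test, and $\Delta\delta-1+\eta$ if it is the main puzzle.*

*Proof.* Let $X=\{i:x_i\ne0\}$. Puzzle labels have reward at most $1/2<r(*)$. So if $|X|=1$, the flip at that node is at least as good as $\boldsymbol x$. Assume therefore that $|X|\ge2$.

Let $Y$ consist of $X$ and its neighbors, and let $b$ count the illegal edges. Put
$$e=\sum_{i\in X}(w_i-1),\qquad d=|Y|+e-\delta,\qquad g=\sum_{i\in X}w_i\,r(x_i).$$
Every node of $Y\setminus X$ has an edge to $X$, so
$$f(\boldsymbol x)\ge\Delta(\delta+d+b)-g.\tag{2}$$

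Suppose $i\in X$ is nonadjacent to $\nu_i$ other nodes of $Y$. From $\delta\le |Y|-1-\nu_i+w_i$ we get
$$d\ge\nu_i+e-(w_i-1).$$
Hence $0\le\nu_i\le d$ for all $i\in X$. Choosing $i\in X$ with the smallest $w_i$ also gives $e\le2d$.

Two adjacent nodes with the same rewarded label form an illegal edge. Each rewarded label is therefore used at most $1+d+b$ times, and
$$g\le 2d+\bar r(1+d+b).$$
If $d+b\ge1$, this is at most $\Delta(d+b)$. Then (2) gives $f(\boldsymbol x)\ge\Delta\delta>f_*$.

Thus $d=b=0$. It follows that $e=0$, that $|Y|=\delta$, and that every node of $X$ is adjacent to all other nodes of $Y$. Since all edges are legal and $|X|\ge2$, the labels on $X$ come from one puzzle, and $Y=X$. So $X$ is a critical component, no token is repeated, and $f(\boldsymbol x)=\Delta\delta-g$.

If a token were missing, then $g\le1-1/k=1-4\eta$, and (1) would give $f(\boldsymbol x)>f_*$. Hence $\boldsymbol x$ solves the puzzle. The stated energies follow directly from the tables. ∎

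A solved test outranks every solution of the main puzzle. The next lemma shows what tests can detect.

**Lemma 2.** *Consider a sentence $\exists v_1\cdots\exists v_m\forall v\,\chi$, where $\chi$ is a Boolean combination of statements about equality of nodes and about the colors and orientations of edges. One can compute finitely many puzzles such that a tournament with at least two nodes satisfies the sentence iff one of these puzzles has a solution on it. Such a solution can be found in polynomial time.*

*Proof.* Add two existential variables that are required to be distinct. Split into cases according to which existential variables coincide and which oriented colors join them. Discard the cases in which $\chi$ fails when $v$ equals one of these variables.

Each remaining case concerns distinct nodes $v_1,\dots,v_l$, with $l\ge2$. The *profile* of any other node lists the oriented colors of its edges to $v_1,\dots,v_l$. The profile determines whether $\chi$ holds at that node.

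Make one token for each $v_i$, and one ordinary label for each profile that satisfies $\chi$. Allow two distinct tokens on an edge when the edge agrees with the case. Allow a token and a profile when the edge agrees with the profile. Always allow two profiles. Solutions now correspond exactly to successful choices of $v_1,\dots,v_l$, and all choices can be tried in polynomial time. ∎

Appendix B completes the proof of Theorem 1. There the tests detect every tournament that is not a computation table, and the main puzzle runs the verifier for $R$.

# 3 An easy 2nd-best problem with no small LP

The relaxations in [9] depend on the graph and on the excluded assignment, while the potentials enter through the objective. We show, with no complexity assumption, that polynomial-size LPs of this form miss some tractable families.

**Theorem 2.** *There is a family with trivial MAP in which every plain model has the unique MAP assignment $\boldsymbol 0$, and the following hold.*

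1. *A second-best assignment of any plain model can be found in polynomial time.*
2. *Let $Q\supseteq\hat{\mathcal M}(K_n,\boldsymbol0)$ be a polyhedron such that $\min_{\boldsymbol\mu\in Q}\boldsymbol\mu\cdot\boldsymbol\theta$ is the second-best energy of every plain model on the complete graph $K_n$. Then every linear description of $Q$, even with auxiliary variables, has $2^{\Omega(\sqrt n)}$ inequalities.*

We use a theorem of Braun and Pokutta [4, Theorems 2.8 and 3.1], which strengthens that of Rothvoss [16]. Let $m$ be even. For an odd set $U\subseteq\{1,\dots,m\}$ and a perfect matching $\pi$ of $K_m$, let $c(U,\pi)$ count the edges of $\pi$ leaving $U$. Their theorem states that, for fixed $0<\varepsilon<1$, the matrix with entries $c(U,\pi)-1+\varepsilon$ has nonnegative rank $2^{\Omega(m)}$.

*Proof.* Apply the construction of Section 2 with no tests. The main puzzle has two tokens and the ordinary labels $(y,s)\in\mathbb F_2^2$. The color *blank* allows every pair except a repeated token. Five further colors forbid tokens, and impose the following equations on a pair $(y,s),(y',s')$.

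| color | equations over $\mathbb F_2$ |
|---|---|
| equal | $y=y'$ |
| zero | $y=y'=0$ |
| add | $s'=s+y'$ |
| first | $s'=s+y'$ and $s=y$ |
| last | $s'=s+y'$ and $s'=1$ |

We can solve this puzzle by trying all token positions and applying Gaussian elimination. Lemma 1 then gives the first claim.

For the second, take the largest even $m$ with $m(m-1)+2\le n$, and assume $m\ge4$. Name $m(m-1)$ of the nodes by the ordered pairs $(a,b)$ of distinct elements of $\{1,\dots,m\}$. For each odd set $U$, define a model with all $w_i=1$ as follows.

- For each $a$, join the nodes $(a,\cdot)$ in a fixed directed path, colored first, add, …, add, last.
- Join $(a,b)$ to $(b,a)$ by *zero* if $U$ separates $a$ from $b$, and by *equal* otherwise.
- Color all other edges blank.

A solution would satisfy $\sum_b y_{ab}=1$ for every $a$. Summing over $a\in U$ gives $0=1$. So there is no solution, and the second-best energy is $\Delta n-1+2\eta$.

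Given a perfect matching $\pi$, let $y$ be its indicator and let $s$ hold the running sums along the paths. Put the tokens on two unnamed nodes, and give any other nodes an ordinary label. This assignment does not depend on $U$, and it has exactly $c(U,\pi)$ illegal edges. Its energy exceeds the second-best energy by
$$\Delta\,c(U,\pi)-\eta=\Delta\big(c(U,\pi)-1+\varepsilon\big),\qquad \varepsilon=1-\eta/\Delta.\tag{3}$$

We finish with Yannakakis' argument [19]. Suppose $Q$ is described by $q$ inequalities. By LP duality, each objective minus its minimum is a nonnegative combination of their $q$ slacks. Evaluate these slacks at a fixed lift of each matching's assignment. This shows that the matrix (3) has nonnegative rank at most $q$, so $q\ge2^{\Omega(m)}$. ∎

The bound applies, in particular, to the local LP tightened by all clusters of any fixed size and all the spanning tree inequalities of [9]. Those inequalities have a polynomial-size extended formulation, obtained by dualizing Martin's formulation of the spanning tree polytope [15].

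# 4 From 2nd-best to M-best: weighted models

Lemma 1 relies on all edges having the same weight. We now allow arbitrary weights. For $M\ge4$, put
$$H_\alpha(M)=\left(\frac{\log M}{\log\log M}\right)^{\alpha}.$$
We use ETH only through its consequence that 3-colorability of $n$-node graphs cannot be decided in time $2^{o(n)}$ [11].

**Theorem 3.** *For every rational $\alpha\in(1,2]$ there is a family with trivial MAP whose $M$-best problem on weighted models*

1. *can be solved in time $N^{O(1)}2^{O(H_\alpha(M))}$, and*
2. *cannot be solved in time $N^{O(1)}2^{o(H_\alpha(M))}$, assuming ETH.*

*In particular, under ETH and with $M$ written in unary, the problem is neither polynomial nor NP-hard.*

The last statement holds because $\log M=o(H_\alpha(M))$, and because a quasi-polynomial algorithm for an NP-hard problem would contradict ETH.

To define the family, write $2-2/\alpha=a/q$ with integers $1\le a\le q$, and put $\beta=1/\alpha=1-a/(2q)$. The only node table is zero. The edge tables $\phi_t$ are indexed by
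$$0,1,\dots,q,\qquad e_1,\dots,e_{a-1},\qquad \mathrm{top},\qquad \mathrm{col}.$$
Set $e_0=0$ and $e_a=q$. Let $\mathcal T$ consist of the following triples of indices:
$$(0,0,1),\qquad (i-1,i,i+1)\ \text{ for }0<i<q,\qquad (e_{k-1},e_k,\mathrm{top})\ \text{ for }1\le k\le a.$$

The labels are divided into disjoint *sectors*. If two labels lie in different sectors, every table has value $1$. Within a sector the values are as follows, where $\tau=(u,v,w)$ ranges over $\mathcal T$.

| sector | labels | value of $\phi_t$ |
|---|---|---|
| $Z$ and $Z'$ | one label each | $-2[t\ne\mathrm{top}]$ |
| $A$ | a color $c\in\{1,2,3\}$ | $[t=\mathrm{col}]\,[c=c']$ |
| $C_\tau$ | a mark $m\in\{0,1\}$ and a spare bit | $[t=u]-(m+m')[t=v]+mm'[t=w]$ |
| $S_\tau$ | a mark $m\in\{0,1\}$ | $-2[t=v]+mm'[t=w]$ |

Every entry of $\phi_t$ lies between its value on $Z$ and $1$. In particular, MAP is trivial. The spare bits never affect the energy.

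Sector $A$ holds a coloring problem, whose proper colorings have energy zero. The other sectors control how many competing assignments have energy at most zero. Their number cannot be made small by any choice of weights.

**Lemma 3.** *Every weighted model on $s\ge2$ nodes has at least $\frac12\binom{s}{\lfloor s^\beta\rfloor}$ assignments of energy at most zero that do not use sector $A$.*

*Proof.* If some assignment within a sector $C_\tau$ has energy at most zero, varying its spare bits gives $2^s$ such assignments. Assume then that all assignments within these sectors have positive energy. Let $T_t$ be the total weight of table $t$. The unmarked assignment in $C_{(0,0,1)}$ shows that $T_0>0$.

First mark one uniformly random node in $C_{(u,v,w)}$. There are no self-loops, so no edge has both ends marked. The expected energy is $T_u-2T_v/s$, and hence $T_v\le sT_u$. Applying this along $e_0,\dots,e_a$ gives
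$$T_q\le s^aT_0.\tag{4}$$

Next put $\rho=s^{a/q}$, and mark nodes independently with probability $1/\rho$ in $C_{(i-1,i,i+1)}$. Taking expectations gives
$$T_{i-1}-2T_i/\rho+T_{i+1}/\rho^2>0.$$
So the sequence $T_i/\rho^i$, for $0\le i\le q$, is convex. By (4), its last term is at most its first. Therefore $T_1\le\rho T_0$.

Finally, in $S_{(0,0,1)}$, mark a uniformly random set of $j=\lfloor s^\beta\rfloor$ nodes. An edge has both ends marked with probability at most $j^2/s^2\le1/\rho$. The total weight of table $1$ on such edges thus has expectation at most $T_0$. By Markov's inequality, it is at most $2T_0$ for at least half of the sets. These sets give energy at most zero. ∎

The lemma lets us ignore assignments that place more than $O(H_\alpha(M))$ nodes in sector $A$. Appendix C turns this into an algorithm, and gives weights for which the lemma is tight up to a constant in the exponent.

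# 5 Conclusion

For the best assignment, a single LP separates the easy families from the NP-hard ones. In plain models, excluding that one assignment produces every degree of difficulty found in NP, and some of the easy cases have no small LP. In weighted models, ETH implies infinitely many intermediate complexities as $M$ grows.

Our families are built for the purpose, and their label sets grow with the verifier or with the exponent's denominator. Classifications for small label sets remain possible. The results also do not address weighted models with $M$ fixed, or the convention of [17] in which an edge table may be applied to a single variable twice.

## A Proof of Proposition 1

We use [17, Theorem 6]. For a finite set $\Gamma$ of rational-valued functions on a finite domain, either the basic LP is exact for all nonnegatively weighted sums of functions from $\Gamma$, or minimizing such sums is NP-hard. The basic LP has one distribution per term, consistent with the node marginals. The hardness reduction is from Max-Cut and needs only polynomially bounded integer weights.

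**Removing self-loops.** Suppose the local LP is not exact on some weighted model with nodes $1,\dots,k$. Let $\Gamma$ have domain $D^k$ and consist of the functions $\psi(a_i)$ and $\phi(a_i,b_j)$ with $i\ne j$, for all tables $\psi,\phi$ of the family.

The given model is an instance of $\Gamma$ in which node $i$ uses only its $i$-th coordinate. Any point of its local LP gives a point of the basic LP with the same value. So the basic LP is not exact, and $\Gamma$ is NP-hard.

Splitting each variable of a $\Gamma$-instance into its $k$ coordinates gives a weighted model. No self-loop arises, since $i\neq j$. Thus MAP is NP-hard for weighted models with polynomially bounded integer weights.

**Removing edge weights.** Take such a model $f$, with $n$ nodes and total weight $W$. After a common scaling, the table entries are integers of absolute value at most some $B\ge1$. Choose a polynomially bounded prime $p>2B(W|D|^2+n)$.

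Replace each node $i$ by a cluster indexed by $\mathbb F_p^4$. Give each node of the cluster the potential $p^3\theta_i$ plus one arbitrary node table. For each edge $ij$, reserve $w$ residues modulo $p$ for each oriented table of weight $w$, using disjoint sets of residues. Join node $a$ of cluster $i$ to node $b$ of cluster $j$ by that table when $a\cdot b$ is one of its residues. The resulting model is plain.

For $X,Y\subseteq\mathbb F_p^4$, the number of pairs in $X\times Y$ with a given inner product differs from $|X||Y|/p$ by at most $p^6$. To see this, expand the indicator in additive characters. For each nontrivial character $\chi$, the matrix $(\chi(a\cdot b))$ has orthogonal rows and operator norm $p^2$.

Now fix a labeling of the plain model, and draw each $x_i$ independently from the empirical label distribution of cluster $i$. The energy of the labeling differs from $p^7\,\mathbb E f(\boldsymbol x)$ by at most
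$$BW|D|^2p^6+Bnp^4<p^7/2.$$
The least possible value of $\mathbb Ef$ is the integer $\min f$, attained by a labeling that is constant on clusters. We therefore recover $\min f$ by dividing the minimum plain energy by $p^7$ and rounding. ∎

## B Proof of Theorem 1

**The tests.** A color consists of a letter from $\{0,1,?,\dashv,-,\text{none}\}$ and a bit, giving twelve colors. An edge is a *step* if its letter is not "none", and a *jump* if its bit is $1$. Write $i<j$ if the edge is oriented from $i$ to $j$. Call a tournament *valid* if:

1. it has no directed triangle;
2. an edge $i<j$ is a step iff there is no $l$ with $i<l<j$;
3. whenever $i<j$ and both $i\to i'$ and $j\to j'$ are steps, $ij$ is a jump iff $i'j'$ is;
4. no node starts two jumps, and a node without incoming edges starts one;
5. a step into $j$ has the letter "$-$" iff some jump ends at $j$.

Each condition is a conjunction of sentences of the form $\forall\cdots\forall\exists\,\chi$, where the last quantifier may be vacuous. Apply Lemma 2 to their negations. This gives tests such that a tournament with at least two nodes is invalid iff some test has a solution on it.

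By conditions 1 and 2, the nodes of a valid tournament are ordered $0,\dots,n-1$, and the steps are the edges $(j-1,j)$. By conditions 3 and 4, there is an $h$ with $1\le h<n$ such that the jumps are exactly the edges $(j-h,j)$ for $h\le j<n$. By condition 5, the steps into $1,\dots,h-1$ spell a word $\lambda\in\{0,1,?,\dashv\}^{h-1}$, and all later steps have the letter "$-$". Conversely, every such $\lambda$ and every $n>h$ define a valid tournament $T(\lambda,n)$.

**The verifier.** We use a deterministic one-tape machine whose head starts on cell $0$. That cell, and no other, holds a permanent end marker $\vdash$, and the head never moves to its left. The other cells initially hold symbols from $\{0,1,\bar0,\bar1,\dashv\}$. Write $\bar y$ for the word $y$ in barred bits. We require two properties.

- The machine accepts iff its tape begins with $\vdash u\bar y\dashv$, where $|y|=p(|u|)$ and $R(u,y)$ holds.
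- On all tapes beginning with $\vdash u\bar y\dashv$ and having $|y|=p(|u|)$, the head trajectory depends only on $|u|$. The machine reads the whole prefix, has rightmost visited cell $s(|u|)$, and halts on cell $0$ at time $\tau(|u|)$, which is polynomially bounded.

This is the standard oblivious simulation [2]. The machine checks the format and then makes a prescribed number of sweeps, treating unwritten cells beyond $\dashv$ as blank. One run computes both $s$ and $\tau$.

Let $\Sigma$ consist of the tape symbols, the pairs (state, symbol), and a wall $\#$. Let $F(a,b,c)$ be the next content of a cell that holds $b$ between cells holding $a$ and $c$. Walls never change. A head disappears if it moves onto a wall, or one step after it halts. Put $\sigma=(\text{start},\vdash)$ and $\omega=(\text{accept},\vdash)$.

**The main puzzle.** The labels are the triples in $\Sigma^3$ and two tokens, $\bot$ and $\top$. We read $\bot$ as the triple $(\#,\#,\sigma)$. A pair $(a,b)$ is allowed on an edge iff $a\ne\top$, $b\ne\bot$, and the following rules hold.

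- On a step with $b=\top$, we require $a_3=\omega$.
- On a step with $b\ne\top$, we require $(b_1,b_2)=(a_2,a_3)$. If the letter is $0$, $1$ or $\dashv$, then $b_3$ must equal it. If the letter is $?$, then $b_3\in\{\bar0,\bar1\}$.
- On a jump with $b\ne\top$, we require $b_3=F(a_1,a_2,a_3)$.

A solution on $T(\lambda,n)$ must put $\bot$ at node $0$ and $\top$ at node $n-1$. The labels of the nodes $j\le n-2$ are then the windows $(t_{j-2},t_{j-1},t_j)$ of a single sequence. This sequence starts with $\#,\#,\sigma$, followed by $\lambda$ with each $?$ replaced by a barred bit. It then satisfies
$$t_j=F(t_{j-h-2},t_{j-h-1},t_{j-h})\quad(h\le j\le n-2),\qquad t_{n-2}=\omega.$$
Conversely, every such sequence gives a solution.

By induction, $t_{k(h+1)+i}$ is the content of cell $i$ at time $k$ for $0\le i<h$, and is a wall for $i=h$. A run that produces $\omega$ has never moved onto a wall, so it is also an accepting run on the tape extended by zeros. Consequently, a solution exists iff there is a word $u$ such that
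$$\lambda\text{ begins with }u\,?^{p(|u|)}\dashv,\qquad h>s(|u|),\qquad n=\tau(|u|)(h+1)+2,\tag{5}$$
and $u\in L$. Condition (5) determines $u$ and can be checked in polynomial time. When it holds, a solution yields a witness for $u$, and a witness yields a solution, both in polynomial time.

**The reductions.** Build the family of Section 2 from these puzzles. Every step of the construction is effective.

Given a plain model, compute the best flip and the critical components. On each invalid critical component, find a test solution using Lemma 2. On each valid one, check (5), and if it holds, query the oracle about $u$. By Lemma 1, the best of these candidates is second best. Main-puzzle solutions on invalid components can be ignored, because the test solution there has lower energy. A decision oracle gives the energy, and a witness oracle gives the assignment.

Conversely, given $u$, take $h=s(|u|)+1$, pad $u\,?^{p(|u|)}\dashv$ with zeros to length $h-1$, and choose $n$ as in (5). Use the resulting valid tournament with all $w_i=1$. Its second-best energy is $\Delta n-1+\eta$ if $u\in L$, and $\Delta n-1+2\eta$ otherwise. In the first case, every second-best assignment contains a witness. ∎

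## C Proof of Theorem 3

**The algorithm.** For $X\subseteq V$, let $\boldsymbol z^X$ use sector $Z'$ on $X$ and sector $Z$ elsewhere. Up to an additive constant, $f(\boldsymbol z^X)$ is a cut function with nonnegative capacities. Let $\mathcal X$ list the $M$ best sets $X$.

For a set $X$ and a triple $\tau$, consider the submodel induced on $X$, restricted to sector $S_\tau$. Its energy is nondecreasing in the set of marked nodes. Let $\mathcal Y(X,\tau)$ list the $M$ best sets of marks.

If fewer than $M$ sets exist, a list contains all of them. Lawler's procedure [14] computes each list in polynomial time. Its clamped subproblems are minimum cuts in the first case. In the second case they are solved by leaving all free nodes unmarked.

Since $\binom{s}{\lfloor s^\beta\rfloor}\ge s^{(1-\beta)\lfloor s^\beta\rfloor}$, we can choose a positive integer $s_0=O(H_\alpha(M))$ such that Lemma 3 supplies at least $M$ assignments whenever $s>s_0$.

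A *part* of an assignment is the set of all nodes using a given sector, if this set is nonempty. Call an assignment *normal* if it equals $\boldsymbol z^X$ for some $X\in\mathcal X$, or if it satisfies all of the following:

1. every part belongs to $\mathcal X$;
2. at most $s_0$ nodes use sector $A$;
3. in each part $X$ of sector $C_\tau$ or $S_\tau$, the set of marks belongs to $\mathcal Y(X,\tau)$;
4. in each part of a sector $C_\tau$, the spare bits form one of the lexicographically first $M$ strings.

The number of sectors is constant. So there are at most $M^{O(1)}3^{s_0}$ normal assignments, and they can be listed within the claimed time. The algorithm outputs the $M$ best of them.

For correctness, we show that every abnormal $\boldsymbol x$ has $M$ distinct normal assignments of energy at most $f(\boldsymbol x)$. We use lexicographic induction on three counts: the nodes in sector $A$, the nodes in the sectors $C_\tau$, and the parts violating condition 3 or 4.

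Suppose first that some part $X$ is not in $\mathcal X$. The edges leaving $X$ cost the same in $\boldsymbol x$ and $\boldsymbol z^X$, and all other edges have their minimum cost in $\boldsymbol z^X$. Thus $f(\boldsymbol z^X)\le f(\boldsymbol x)$, and the $M$ members of $\mathcal X$ give the required assignments.

Otherwise we relabel a single part in $M$ different ways. The edges leaving a part already have their maximum cost, so it suffices not to increase the energy inside the part. Use the first applicable rule.

- If condition 2 fails, relabel the $A$ part using Lemma 3. Its internal energy was nonnegative and becomes nonpositive.
- If condition 3 fails on a $C_\tau$ part $X$, move that part to $S_\tau$ and use each set of marks in $\mathcal Y(X,\tau)$. For equal marks, $S_\tau$ never costs more than $C_\tau$.
- If condition 3 fails on an $S_\tau$ part, or condition 4 fails, replace the offending marks or bits by each of the $M$ listed choices.

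Each rule gives $M$ distinct assignments of energy at most $f(\boldsymbol x)$, all earlier in the induction order. If all of them are normal, we are done. Otherwise, apply the induction hypothesis to an abnormal one.

**The lower bound.** Let $J$ be a graph on $n$ nodes, with $n$ large. Put
$$\sigma=\lfloor4^{-q}(n/4)^{a/q}\rfloor=\Theta(n^{a/q}),$$
and define total weights by
$$T_0=1,\qquad T_i=4^i\sigma\,T_{i-1}\ \ (1\le i\le q),\qquad T_{e_k}=(n/4)^k\ \ (0<k<a).$$
We have $4^q\sigma\le n/4$ and $T_q\le(4^q\sigma)^q\le(n/4)^a$. Every triple $(u,v,w)\in\mathcal T$ therefore satisfies
$$T_v\le(n/4)\,T_u.\tag{6}$$
If $w\ne\mathrm{top}$, it also satisfies
$$T_uT_w\ge4T_v^2,\qquad T_w\ge\sigma T_v.\tag{7}$$

Spread each of these totals evenly over the edges of $K_n$. Give table col weight $1$ on each edge of $J$. Let $W$ be the total weight used so far, and give table top weight $3W$ on every edge of $K_n$. The model has size polynomial in $n$.

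We now count the assignments of energy at most zero. If table top is nonzero on any edge, the energy is at least $3W-2W>0$. So such an assignment uses a single sector. It also has at most one mark if the sector's triple ends in top.

In sector $C_{(u,v,w)}$, an assignment with $k$ marks has energy
$$T_u-\frac{2k}{n}T_v+\frac{k(k-1)}{n(n-1)}T_w.$$
For $k\le1$, this is positive by (6). For $k\ge2$ we may assume $w\neq\mathrm{top}$, and the last fraction is at least $k^2/(2n^2)$. With $y=kT_v/(nT_u)$, (7) bounds the energy below by $T_u(1-2y+2y^2)>0$. Hence the sectors $C_\tau$ contribute nothing.

In sector $S_{(u,v,w)}$, nonpositive energy with $k\ge2$ marks requires $T_wk^2/(2n^2)\le2T_v$. By (7), the number of marks is at most
$$\kappa=\lfloor2n/\sqrt\sigma\rfloor=\Theta(n^\beta).$$
Sectors $Z$ and $Z'$ contribute one assignment each. Thus, outside sector $A$, fewer than
$$M=3+|\mathcal T|(n+1)^\kappa$$
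assignments have energy at most zero. Within sector $A$, such assignments are exactly the proper 3-colorings of $J$.

If $J$ is 3-colorable, every list of $M$ best assignments contains a proper coloring. Otherwise all its $M$ members would have energy at most zero and lie outside $A$, which is impossible. So the list decides whether $J$ is 3-colorable.

Finally, $\log M=\Theta(n^\beta\log n)$, so $M\le|D|^n$ and $H_\alpha(M)=\Theta(n)$. An algorithm with running time $N^{O(1)}2^{o(H_\alpha(M))}$ would decide 3-colorability in time $2^{o(n)}$, contradicting ETH. ∎
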